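# GRÖTSCHEL-LOVÁSZ-SCHRIJVER'S RELAXATION IS A SPECTRAHEDRON ONLY FOR PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxation TH($G$) of the stable set polytope is known to be a polytope exactly when the graph $G$ is perfect. We prove that each of three weaker conditions already forces $G$ to be perfect: TH($G$) is a spectrahedron; all its extreme points are exposed; it is defined by finitely many polynomial, or real analytic, inequalities. The same holds for every convex set between the Schrijver and Szegedy variants of TH($G$). Moreover, a semidefinite representation of such a set needs at least two auxiliary variables if $G$ is imperfect, and at least $n-3$ if $G$ has an odd hole of length $n$. Odd cycles attain the latter bound.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph and $\overline G$ its complement. We write $e^S$ for the incidence vector of $S\subseteq V$, and put $\ell_S(x)=1-\sum_{i\in S}x_i$. The *stable set polytope* STAB($G$) is the convex hull of the incidence vectors of stable sets. It is contained in
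$$\mathrm{QSTAB}(G)=\{x\in\mathbb R^V\mid x\ge 0,\ \ell_C(x)\ge 0\text{ for every clique }C\}.$$
The graph $G$ is *perfect* if each of its induced subgraphs has equal clique number and chromatic number. Let $C_n$ be the cycle with vertices $1,\dots,n$ and edges $\{i,i+1\}$, where vertex indices are read modulo $n$. For odd $n\ge5$, an induced $C_n$ is an *odd hole* and an induced $\overline{C_n}$ is an *odd antihole*.

For symmetric matrices, $A\succeq O$ means that $A$ is positive semidefinite, and $A\bullet B=\operatorname{tr}(AB)$. We call $X$ a *lift* of $x\in\mathbb R^V$ if $X_{ii}=x_i$ for all $i$ and $X-xx^{\mathrm T}\succeq O$. Define
$$\begin{aligned}
\mathrm{TH}(G)&=\{x\mid x\text{ has a lift with }X_{ij}=0\ (ij\in E)\},\\
\mathrm{TH}'(G)&=\{x\mid x\text{ has an entrywise nonnegative lift with }X_{ij}=0\ (ij\in E)\},\\
\mathrm{TH}^+(G)&=\{x\mid x\text{ has a lift with }X_{ij}\le0\ (ij\in E)\}.
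\end{aligned}$$
The first set is the relaxation of Grötschel, Lovász and Schrijver [11], in the form given in [15]. The other two correspond to Schrijver's and Szegedy's variants of the theta function (see [6]). All three are *convex corners*, that is, full-dimensional compact convex down-monotone subsets of $\mathbb R^V_+$. The *antiblocker*
$$\operatorname{abl}(K)=\{y\ge0\mid y^{\mathrm T}x\le1\ (x\in K)\}$$
is an involution on convex corners.

**Theorem 1.1 ([5, 6, 11])** (i) $\mathrm{STAB}(G)\subseteq\mathrm{TH}'(G)\subseteq\mathrm{TH}(G)\subseteq\mathrm{TH}^+(G)\subseteq\mathrm{QSTAB}(G)$, *with equality throughout if $G$ is perfect.*

(ii) $\operatorname{abl}(\mathrm{TH}(G))=\mathrm{TH}(\overline G)$ *and* $\operatorname{abl}(\mathrm{TH}'(G))=\mathrm{TH}^+(\overline G)$. ■

**Theorem 1.2 ([11])** *The graphs for which* TH($G$) *is a polytope are exactly the perfect graphs.* ■

Fujie and Tamura [9] reproved Theorem 1.2 by describing TH($G$) with the convex quadratic inequalities
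$$x^{\mathrm T}Mx-\sum_{i\in V}M_{ii}x_i\le0\qquad(M\succeq O,\ \ M_{ij}=0\text{ for distinct nonadjacent }i,j).\tag{1}$$
They also showed that TH($G$) contains no fractional vertex of QSTAB($G$). Shepherd [17] observed that the points of TH($G$) with full-dimensional normal cone are integral. Theorem 1.2 is also known for $\mathrm{TH}'(G)$ and $\mathrm{TH}^+(G)$; see de Carli Silva and Tunçel [7].

These results do not say whether, for an imperfect graph, finitely many inequalities (1) can suffice, or whether the matrix $X$ can be avoided by using some other linear matrix inequality. We show that neither is possible.

We need some definitions. A point of a convex set $K\subseteq\mathbb R^n$ is *exposed* if it is the unique minimizer over $K$ of an affine function. We call $K$ *analytically basic* if
$$K=\{x\in U\mid f_1(x)\ge0,\dots,f_r(x)\ge0\}$$
for an open set $U\supseteq K$ and finitely many real analytic functions $f_k$ on $U$. Let $\operatorname{aux}(K)$ be the least $m$ such that
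$$K=\{x\mid \exists u\in\mathbb R^m\text{ s.t. }A(x,u)\succeq O\}\tag{2}$$
for an affine map $A$ into symmetric matrices of any order, with $\operatorname{aux}(K)=\infty$ if no such $m$ exists. The set $K$ is a *spectrahedron* if $\operatorname{aux}(K)=0$. Our main results are the following.

**Theorem 1.3** *Let $K$ be a convex set with* $\mathrm{TH}'(G)\subseteq K\subseteq\mathrm{TH}^+(G)$, *for example* $K=\mathrm{TH}(G)$. *The following are equivalent.*

(i) *$G$ is perfect.*

(ii) *$K$ is a polytope.*

(iii) *$K$ is a spectrahedron.*

(iv) *Every extreme point of $K$ is exposed.*

(v) *$K$ is analytically basic.*

(vi) $\operatorname{aux}(K)\le1$. ■

**Theorem 1.4** *Let $K$ be as in Theorem 1.3.*

(i) *If $G$ has an odd hole of length $n$, then* $\operatorname{aux}(K)\ge n-3$. *Equality holds for $G=C_n$.*

(ii) *If $G$ has an odd antihole, then* $\operatorname{aux}(K)\ge2$. ■

For general convex sets, conditions (iii)–(vi) are strictly weaker than (ii), since a ball satisfies all of them. The graph $C_5$ shows that the constant in (vi) cannot be raised. We do not know whether Theorem 1.4 (ii) is tight for antiholes of length at least 7.

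The proofs start from an explicit representation for odd holes, established in Section 2. For $x\in\mathrm{QSTAB}(C_n)$ with all coordinates positive, put
$$t_i=\sqrt{\frac{x_i}{1-x_i}},\qquad \alpha_i(x)=\arccos(t_it_{i+1})\in[0,\pi/2).$$

**Theorem 1.5** *Let $n\ge5$ be odd. The sets* $\mathrm{TH}'(C_n)$, $\mathrm{TH}(C_n)$ *and* $\mathrm{TH}^+(C_n)$ *are all equal to*
$$T_n=\Big\{x\in\mathrm{QSTAB}(C_n)\ \Big|\ \min_i x_i=0\ \text{ or }\ \sum_{i=1}^n\alpha_i(x)\ge\pi\Big\}.$$
*The three corresponding sets for $\overline{C_n}$ are all equal to* $A_n=\operatorname{abl}(T_n)$. ■

In Section 3 we examine a point where the curved part of the boundary meets a clique facet, and obtain the next theorem. Section 4 proves Theorem 1.4.

**Theorem 1.6** *For odd $n\ge5$, each of $T_n$ and $A_n$ has a non-exposed extreme point, and neither is analytically basic.* ■

Theorem 1.3 is deduced as follows. Theorem 1.1 gives (i) ⇒ (ii). Clearly (ii) implies (iii)–(v), and (iii) implies (vi).

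Now let $G$ be imperfect. By the strong perfect graph theorem [4], $G$ has an odd hole or odd antihole $H$. The face $\{x\in K\mid x_v=0\ (v\notin V(H))\}$ lies between $\mathrm{TH}'(H)\times\{0\}$ and $\mathrm{TH}^+(H)\times\{0\}$. By Theorem 1.5, it is a copy of $T_n$ or $A_n$. Every nonempty face $F$ of $K$ equals $K\cap\operatorname{aff}F$, and its extreme points are extreme in $K$. Hence (iv) and (v) pass from $K$ to $F$, and $\operatorname{aux}(F)\le\operatorname{aux}(K)$. Thus (iv) and (v) fail by Theorem 1.6, and (vi) fails by Theorem 1.4.

The closest results we know concern the set of partial correlation matrices with pattern $G$ that have a positive semidefinite completion. Tanigawa [19] showed that all its faces are exposed exactly when $G$ is chordal. Laurent, Mascarin and Telen [13] showed that it is a spectrahedron exactly when $G$ is chordal. For $C_4$, its non-exposed extreme points are described in [14]. These statements do not transfer directly to TH($G$): for instance, TH($C_4$) is a polytope, although $C_4$ is not chordal.

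## 2. A Representation of TH($C_n$) by Angles

We prove Theorem 1.5 and then note a consequence. The equality $\mathrm{TH}(C_n)=T_n$ can also be obtained by rescaling $X-xx^{\mathrm T}$ and applying the cycle completion theorem of Barrett, Johnson and Tarazaga [2], from which the use of angles comes. The direct argument below also covers $\mathrm{TH}'$ and $\mathrm{TH}^+$.

From now on $n\ge5$ is odd, so QSTAB($C_n$) is defined by the nonnegativity and edge constraints. For a positive point of it, put $\sigma_i=\sqrt{x_i(1-x_i)}$. Then $x_i=\sigma_it_i$ and
$$1-x_i-x_{i+1}=(1-x_i)(1-x_{i+1})(1-t_i^2t_{i+1}^2).\tag{3}$$
Thus $\alpha_i(x)$ is well defined, and it vanishes exactly when $x_i+x_{i+1}=1$.

**Proof of Theorem 1.5.** We show $\mathrm{TH}^+(C_n)\subseteq T_n\subseteq\mathrm{TH}'(C_n)$. The statement on $\overline{C_n}$ then follows from Theorem 1.1 (ii).

Let $x\in\mathrm{TH}^+(C_n)$ be positive, with a lift $X$ as in the definition. There are unit vectors $r_i$ with $X_{ij}-x_ix_j=\sigma_i\sigma_jr_i^{\mathrm T}r_j$. Since $X_{i,i+1}\le0$, the angle between $r_i$ and $-r_{i+1}$ is at most $\alpha_i(x)$. The sequence $r_1,-r_2,r_3,\dots,r_n,-r_1$ joins two antipodal points. The triangle inequality on the sphere gives $\sum_i\alpha_i(x)\ge\pi$, which proves the first inclusion.

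For the second inclusion, let $x\in T_n$. There are three cases.

*Case 1: some $x_i=0$.* The path $C_n-i$ is perfect, so $x\in\mathrm{STAB}(C_n)\subseteq\mathrm{TH}'(C_n)$.

*Case 2: $x>0$ and $\sum_i\alpha_i(x)=\pi$.* Put $\varphi_i=\sum_{k<i}\alpha_k(x)$ and
$$X_{ij}=x_ix_j+(-1)^{i+j}\sigma_i\sigma_j\cos(\varphi_i-\varphi_j).$$
This is a lift of $x$. For $i\ne j$, exactly one of the two paths between $i$ and $j$ has an odd number of edges. Let $\beta_1,\dots,\beta_{2l+1}$ be the angles $\alpha_k(x)$ along it, and let $\Phi\le\pi$ be their sum. Then $X_{ij}=\sigma_i\sigma_j(t_it_j-\cos\Phi)$, which is zero if $ij$ is an edge. In general,
$$t_it_j=\frac{\cos\beta_1\cos\beta_3\cdots\cos\beta_{2l+1}}{\cos\beta_2\cos\beta_4\cdots\cos\beta_{2l}}\ge\cos\beta_1\cos\beta_3\cdots\cos\beta_{2l+1}\ge\cos\Phi .$$
The last step uses $\cos a\cos b\ge\cos(a+b)$ for $a,b\in[0,\pi]$ repeatedly, and then the monotonicity of the cosine on $[0,\pi]$. Hence $X$ is entrywise nonnegative and $x\in\mathrm{TH}'(C_n)$.

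*Case 3: $x>0$ and $\sum_i\alpha_i(x)>\pi$.* We use induction on the dimension of the smallest face $P$ of QSTAB($C_n$) containing $x$. This dimension is not zero, because at a positive vertex all edge constraints are tight and all angles vanish. Take a line through $x$ in $\operatorname{aff}P$. Move along it in each direction until the angle sum becomes $\pi$ or the relative boundary of $P$ is reached. Both endpoints lie in $T_n$ by continuity. They lie in $\mathrm{TH}'(C_n)$ by Case 1, Case 2 or induction. By convexity, so does $x$. ■

**Corollary 2.1** *$T_n$ has a face affinely isomorphic to $T_5$.*

**Proof :** Let $n\ge7$, and consider the face of $T_n$ given by $x_1+x_2=x_2+x_3=1$. These equations say $x_1=x_3$ and $x_2=1-x_3$. Under them, $x\in\mathrm{QSTAB}(C_n)$ if and only if $x'=(x_3,\dots,x_n)\in\mathrm{QSTAB}(C_{n-2})$. Such an $x$ has a zero coordinate if and only if $x'$ does, since $x_2=0$ forces $x_4=0$. If $x>0$, then $\alpha_1(x)=\alpha_2(x)=0$, and the other angles are those of $x'$. So the face is affinely isomorphic to $T_{n-2}$, and we iterate. ■

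## 3. Proof of Theorem 1.6

We begin with an obstruction to being analytically basic. It is a version for analytic curves of the standard sign-change argument for basic semialgebraic sets (see, *e.g.*, [18]).

**Lemma 3.1** *Let $K\subseteq\mathbb R^n$ be compact and convex, and let $\gamma:I\to K$ be real analytic on an open interval $I$. Suppose that $\gamma$ maps a nonempty open subinterval into the boundary of $K$, and some point into the interior of $K$. Then $K$ is not analytically basic.*

**Proof :** Suppose that $f_1,\dots,f_r$ describe $K$. Fix an interior point $o$ and put
$$h_k(\tau,s)=f_k\big(o+(1+s)(\gamma(\tau)-o)\big)=\sum_{l\ge0}h_{k,l}(\tau)s^l$$
for small $|s|$. Each $h_{k,l}$ is analytic on $I$. Ignore the indices $k$ for which all $h_{k,l}$ vanish identically. For each remaining $k$, let $l_k$ be the least index with $h_{k,l_k}\not\equiv0$. The zeros of these leading coefficients are isolated. So we can choose $\tau_0,\tau_1$ avoiding all of them, with $\gamma(\tau_0)$ on the boundary and $\gamma(\tau_1)$ in the interior.

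The point $o+(1+s)(\gamma(\tau_0)-o)$ lies outside $K$ for $s>0$, and in $K$ for small $s\le0$. Hence some $h_k(\tau_0,s)$ is negative for small $s>0$ and nonnegative for small $s\le0$. For this $k$, the index $l_k$ is odd. Then $h_k(\tau_1,s)$ also changes sign at $s=0$. This is impossible, since $\gamma(\tau_1)$ is an interior point. ■

Next we construct a family of inequalities (1) for $C_n$. Let
$$\Omega=\Big\{\theta\in\mathbb R^n\ \Big|\ 0<\theta_i<\frac\pi2\ (i<n),\ \ \theta_n>0,\ \ \sum_i\theta_i=\pi\Big\},\qquad\Omega_0=\Big\{\theta\in\Omega\ \Big|\ \theta_n=\frac\pi2\Big\}.$$
We attach $\theta_i$ to the edge $\{i,i+1\}$. Put $\varphi_i=\sum_{k<i}\theta_k$ for $1\le i\le n+1$, and $r_i=(\cos\varphi_i,\sin\varphi_i)^{\mathrm T}$. Define a symmetric $n\times n$ matrix $N$ by
$$N_{ii}=\cot\theta_{i-1}+\cot\theta_i,\qquad N_{i,i+1}=N_{i+1,i}=\frac1{\sin\theta_i},$$
with all other entries zero. We have $N_{ii}>0$, because $\theta_{i-1}+\theta_i<\pi$.

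**Lemma 3.2** $N\succeq O$, *and* $\ker N=\{((-1)^ir_i^{\mathrm T}a)_{i=1}^n\mid a\in\mathbb R^2\}$.

**Proof :** Given $z\in\mathbb R^n$, put $z_{n+1}=z_1$. Let $f$ be the continuous function on $[0,\pi]$ with $f(\varphi_i)=(-1)^iz_i$ for $1\le i\le n+1$, and with $f''=-f$ between consecutive nodes. Integration by parts gives
$$\int_{\varphi_i}^{\varphi_{i+1}}(f'^2-f^2)=\frac{(z_i^2+z_{i+1}^2)\cos\theta_i+2z_iz_{i+1}}{\sin\theta_i}.$$
Thus $z^{\mathrm T}Nz=\int_0^\pi(f'^2-f^2)$. Since $n$ is odd, $f(\pi)=-f(0)$. The rule $f(\varphi+\pi)=-f(\varphi)$ therefore extends $f$ to a continuous, piecewise smooth, $2\pi$-periodic function with mean zero. By Wirtinger's inequality [12], the integral is nonnegative, and it is zero exactly when $f$ is a linear combination of $\cos\varphi$ and $\sin\varphi$. ■

Let $S=\{2,4,\dots,n-1\}$, a stable set of $C_n$. We call the edges other than $\{n,1\}$ *path edges*. Each of them has one even and one odd end. For $\theta\in\Omega$, there are unique positive numbers $b_1,\dots,b_n$ with
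$$b_j=b_i\cos\theta_e\quad(e\text{ a path edge with even end }i\text{ and odd end }j),\qquad b_1b_n=1.\tag{4}$$
Put $c=\cos\theta_n$, and define
$$s_i=\frac{b_i}{1+cb_i^2},\qquad d_i=(-1)^{i+1}b_is_i,\qquad x=e^S+c\,d,$$
$$M_{ij}=\frac{N_{ij}}{s_is_j},\qquad \mu=\sum_iM_{ii}x_i,\qquad y_i=\frac{M_{ii}}{\mu}.$$
Let $\Omega'\subseteq\Omega$ be the relatively open set on which all $1+cb_i^2$ and $\mu$ are positive. It contains every $\theta$ with $c\ge0$. On $\Omega'$, the vectors $d(\theta)$, $x(\theta)$, $y(\theta)$ are analytic, and $y>0$, $y^{\mathrm T}x=1$, $M\succeq O$. It is essential that $\Omega'$ also contains points with $c<0$.

For even $i$ we have $x_i=s_i/b_i$ and $1-x_i=cb_is_i$. For odd $i$ these two expressions are interchanged. By (4), for all $i$,
$$x_i(1-x_i)=cs_i^2,\qquad x_ix_{i+1}=cs_is_{i+1}\cos\theta_i.\tag{5}$$

**Lemma 3.3** *For $\theta\in\Omega'$ we have $y(\theta)\in A_n$. If $c\ge0$, then $x(\theta)\in T_n$, and hence $y(\theta)$ is a boundary point of $A_n$.*

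**Proof :** By (5),
$$x_i\big((Mx)_i-M_{ii}\big)=-cN_{ii}+c(\cot\theta_{i-1}+\cot\theta_i)=0.$$
If $c\neq0$ then $x_i\ne0$, so $(Mx)_i=M_{ii}$. By continuity this also holds for $c=0$.

Let $z\in T_n$, and let $Z$ be a lift of $z$ vanishing on the edges. Put
$$Q=(Z-zz^{\mathrm T})+(z-x)(z-x)^{\mathrm T}\succeq O.$$
Since $M\bullet Z=\sum_iM_{ii}z_i$, we obtain
$$0\le M\bullet Q=M\bullet Z-2z^{\mathrm T}Mx+x^{\mathrm T}Mx=\mu(1-y^{\mathrm T}z).\tag{6}$$
Hence $y\in A_n$.

If $c=0$, then $x=e^S\in T_n$. If $c>0$, then $0<x_i<1$, and (5) gives $t_it_{i+1}=\cos\theta_i$. So $x\in\mathrm{QSTAB}(C_n)$ by (3), and $\sum_i\alpha_i(x)=\pi$. ■

Fix $\theta^*\in\Omega_0$, and let $y^*=y(\theta^*)$. We determine when equality holds in (6).

**Lemma 3.4** *For all $\theta\in\Omega'$ sufficiently close to $\theta^*$ the following holds. If $z\in T_n$ and $y(\theta)^{\mathrm T}z=1$, then $c\ge0$ and $z=x(\theta)$.*

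**Proof :** Put $p_i=(-1)^is_ir_i$. These vectors span $\mathbb R^2$, and $\ker M=\{(p_i^{\mathrm T}a)_i\mid a\in\mathbb R^2\}$ by Lemma 3.2. Equality in (6) gives $M(z-x)=0$ and $MQ=O$. Hence
$$z_i=x_i+p_i^{\mathrm T}a,\qquad Q_{ij}=p_i^{\mathrm T}Rp_j$$
for some $a\in\mathbb R^2$ and some $2\times2$ matrix $R\succeq O$. The conditions on the diagonal and edge entries of $Z$ become
$$\begin{aligned}
p_i^{\mathrm T}Rp_i-(1-2x_i)\,p_i^{\mathrm T}a&=x_i(1-x_i)&&(1\le i\le n),\\
p_i^{\mathrm T}Rp_j+x_i\,p_j^{\mathrm T}a+x_j\,p_i^{\mathrm T}a&=-x_ix_j&&(ij\text{ an edge}).
\end{aligned}\tag{7}$$
Regard (7) as a linear system in $a$ and an arbitrary symmetric matrix $R$. Since $p_i^{\mathrm T}p_{i+1}=-s_is_{i+1}\cos\theta_i$ for all $i$, (5) shows that $(a,R)=(0,cI)$ is a solution. The lemma follows if this solution is unique. Having full column rank is an open condition, so it suffices to prove uniqueness at $\theta^*$.

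At $\theta^*$ we have $c=0$, $x=e^S$ and $s_i=b_i$. Consider a path edge with even end $i$ and odd end $j$. By (7),
$$p_j^{\mathrm T}Rp_j=p_j^{\mathrm T}a=-p_i^{\mathrm T}Rp_j .$$
So $Rp_j$ is orthogonal to $p_i+p_j$. By (4), $p_j$ is also orthogonal to $p_i+p_j$, and this sum is nonzero because $b_i>b_j$. Thus $p_j$ is an eigenvector of $R$ for every odd $j$. The angle between $p_1$ and $p_3$ is $\theta_1+\theta_2$, which lies in $(0,\pi/2)$ because $n\ge5$. A symmetric $2\times2$ matrix with two such eigenvectors is scalar, so $R=\rho I$.

The first line of (7) now reads $r_i^{\mathrm T}a=-\rho b_i$ for all $i$. The identity $\sin\theta_3\,r_2+\sin\theta_2\,r_4=\sin(\theta_2+\theta_3)\,r_3$ yields
$$\rho\,\big(b_2\sin\theta_3+b_4\sin\theta_2-b_3\sin(\theta_2+\theta_3)\big)=0.$$
The second factor is positive, since $b_2>b_3$ and $b_4>b_3$. Therefore $\rho=0$ and $a=0$. ■

Let $B_1=\{y\in A_n\mid\ell_S(y)=0\}$. This face of $A_n$ contains $y(\theta)$ for all $\theta\in\Omega_0$. If $y\in B_1$ and $c>0$, then $1\ge y^{\mathrm T}x(\theta)=1+c\,y^{\mathrm T}d(\theta)$, so $y^{\mathrm T}d(\theta)\le0$. Letting $c\downarrow0$ gives
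$$y^{\mathrm T}d(\theta)\le0\qquad(y\in B_1,\ \theta\in\Omega_0).\tag{8}$$

**Theorem 3.5** (i) *Every affine function that is nonnegative on $A_n$ and zero at $y^*$ is a multiple of $\ell_S$.*

(ii) *$y^*$ is an extreme point of $A_n$.*

(iii) *If $\theta$ is sufficiently close to $\theta^*$ and $c<0$, then $y(\theta)$ is an interior point of $A_n$.*

**Proof :** (i) Write the function as $\beta-v^{\mathrm T}y$. Since $y^*>0$ and $A_n$ is down-monotone, $v\ge0$. If $v=0$, the function is zero. Otherwise $\beta=v^{\mathrm T}y^*>0$ and $v/\beta\in\operatorname{abl}(A_n)=T_n$. Lemma 3.4 gives $v/\beta=e^S$.

(ii) Let $D=\{\rho\,d(\theta)\mid\rho>0,\ \theta\in\Omega_0\}$. On $\Omega_0$ we have $d_i=(-1)^{i+1}b_i^2$. Consider the open set of vectors $d$ with these signs such that $|d_j|<|d_i|$ for every path edge with even end $i$ and odd end $j$. By (4), $D$ is defined in this open set by the equation
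$$\sum_{\text{path edges}}\arccos\sqrt{|d_j/d_i|}=\pi/2 .$$
The left side has nonzero partial derivative in $d_1$, so $D$ is a smooth hypersurface. Moreover,
$$\mu\,(y^*)^{\mathrm T}d(\theta^*)=\sum_i(-1)^{i+1}N_{ii}=2\cot\theta_n^*=0 .$$

Suppose $y^*=(y'+y'')/2$ with $y',y''\in A_n$. Both points lie in $B_1$. By (8), both define linear functions that are nonpositive on $D$, and hence both vanish at $d(\theta^*)$. So $y'$ and $y''$ are normal to $D$ at that point, and they are parallel. Since $\ell_S(y')=\ell_S(y'')=0$, they are equal.

(iii) By Lemmas 3.3 and 3.4 and compactness, $\max_{z\in T_n}y(\theta)^{\mathrm T}z<1$. Together with $y(\theta)>0$, this gives the claim. ■

**Proof of Theorem 1.6.** By Theorem 3.5 (i), every supporting hyperplane of $A_n$ at $y^*$ also contains the point $e^{\{2\}}\in A_n$, which differs from $y^*$. By Theorem 3.5 (ii), $y^*$ is therefore a non-exposed extreme point.

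For small $|\tau|$, put $\gamma(\tau)=y\big(\theta^*+\tau(e^{\{1\}}-e^{\{n\}})\big)$. Here $c=\sin\tau$. By Lemma 3.3 and Theorem 3.5 (iii), this analytic curve lies on the boundary of $A_n$ for $\tau\ge0$ and in its interior for $\tau<0$. By Lemma 3.1, $A_n$ is not analytically basic.

Since $C_5$ is isomorphic to its complement, both conclusions hold for $T_5$. By Corollary 2.1 and the remarks on faces in Section 1, they hold for every $T_n$. ■

## 4. Proof of Theorem 1.4

Let $F\supseteq F'$ be nonempty faces of a convex set. We call the pair $(F,F')$ *singular* if there is an affine function $g$, nonnegative on $F'$, such that no affine function agreeing with $g$ on $F'$ is nonnegative on $F$.

Chains of faces are a known tool for bounding the order of the matrices in (2); see [8]. The next theorem uses them to bound the number of variables. The first step of its proof is the known niceness property of spectrahedra (cf. [16]).

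**Theorem 4.1** *Let $F_0\supseteq F_1\supseteq\dots\supseteq F_k$ be nonempty faces of a convex set $K$. If every pair $(F_{j-1},F_j)$ is singular, then* $\operatorname{aux}(K)\ge k$.

**Proof :** Take a representation (2), and let $\Sigma=\{(x,u)\mid A(x,u)\succeq O\}$. For a nonempty face $F$ of $K$, the set $\widetilde F=\{(x,u)\in\Sigma\mid x\in F\}$ is a face of $\Sigma$. Define the linear subspace
$$L(F)=\{u\in\mathbb R^m\mid(0,u)\text{ is parallel to }\operatorname{aff}\widetilde F\}.$$
If $F\supseteq F'$, then $L(F)\supseteq L(F')$. It suffices to show that $(F,F')$ is not singular when $L(F)=L(F')$, for then $\dim L(F_j)$ drops at each of the $k$ steps.

Let $g$ be affine and nonnegative on $F'$. Choose $q_0$ in the relative interior of $\widetilde F'$, and let the columns of $U$ be a basis of the range of $A(q_0)$. For $q\in\widetilde F'$, the point $q_0$ is a proper convex combination of $q$ and a point of $\widetilde F'$. Hence $\ker A(q)\supseteq\ker A(q_0)$. This inclusion extends to all $q\in\operatorname{aff}\widetilde F'$. Therefore
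$$\widetilde F'=\{q\in\operatorname{aff}\widetilde F'\mid U^{\mathrm T}A(q)U\succeq O\},$$
and $U^{\mathrm T}A(q_0)U$ is positive definite. By strong duality for strictly feasible semidefinite programs [1], there are $\beta\ge0$ and $W\succeq O$ such that
$$\widetilde g(x,u)=\beta+W\bullet U^{\mathrm T}A(x,u)U$$
equals $g(x)$ on $\operatorname{aff}\widetilde F'$. (If $A(q_0)=O$, then $\widetilde F'$ is an affine space, $g$ is constant on it, and the second term is absent.) The function $\widetilde g$ is nonnegative on all of $\Sigma$.

The linear part of $\widetilde g$ vanishes on $\{0\}\times L(F')=\{0\}\times L(F)$. So the restriction of $\widetilde g$ to $\operatorname{aff}\widetilde F$ is an affine function of $x$ alone. This function is nonnegative on $F$ and agrees with $g$ on $F'$. ■

**Proof of Theorem 1.4.** As noted in Section 1, $K$ has a copy of $T_n$ or $A_n$ as a face, and aux does not increase on passing to a face. It suffices to prove $\operatorname{aux}(T_n)=n-3$ and $\operatorname{aux}(A_n)\ge2$.

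(i) For $0\le j\le n-3$, let
$$H_j=\{x\in\mathbb R^n\mid x_i+x_{i+1}=1\ (1\le i\le j)\},\qquad F_j=T_n\cap H_j .$$
Each $F_j$ is a face of $T_n$. Fix $j\ge1$. We show that $(F_{j-1},F_j)$ is singular. Put
$$\theta_i=0\ \ (i<j),\qquad\theta_j=\varepsilon,\qquad\theta_i=\frac{\pi-\varepsilon}{n-j}\ \ (i>j).$$
As $n-j\ge3$, all $\cos\theta_i$ are positive for small $|\varepsilon|$. As $n$ is odd, the linear equations $\log t_i+\log t_{i+1}=\log\cos\theta_i$ have a unique solution. The point $x^\varepsilon$ with coordinates $t_i^2/(1+t_i^2)$ is analytic in $\varepsilon$. By (3) and the definition of $T_n$, we have $x^\varepsilon\in F_{j-1}$ for small $\varepsilon\ge0$, and $x^0\in F_j$.

The function $\psi(x)=\sum_{i>j}\arccos(t_it_{i+1})-\pi$ is analytic in a neighborhood of $x^0$ in $\mathbb R^n$, and $\psi(x^0)=0$. A point of $H_j$ near $x^0$ belongs to $F_j$ exactly when $\psi\ge0$. Decreasing $x_n$ preserves $H_j$ and strictly increases $\psi$. So $F_j$ contains a relatively open subset of $H_j$, and $\operatorname{aff}F_j=H_j$. Differentiating $\psi$ along segments in $F_j$ that start at $x^0$ shows that
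$$g(x)=\nabla\psi(x^0)^{\mathrm T}(x-x^0)$$
is nonnegative on $F_j$.

On $H_{j-1}$, every affine function agreeing with $g$ on $F_j$ has the form $g(x)+\lambda(1-x_j-x_{j+1})$. Since $\psi(x^\varepsilon)=-\varepsilon$, Taylor's formula and (3) give
$$g(x^\varepsilon)=-\varepsilon+O(\varepsilon^2),\qquad1-x^\varepsilon_j-x^\varepsilon_{j+1}=O(\varepsilon^2).$$
Each such function is therefore negative at $x^\varepsilon$ for small $\varepsilon>0$. The pair is singular, and Theorem 4.1 gives $\operatorname{aux}(T_n)\ge n-3$.

For the reverse inequality, write $X-xx^{\mathrm T}\succeq O$ as
$$\begin{pmatrix}1&x^{\mathrm T}\\x&X\end{pmatrix}\succeq O,$$
with rows indexed by $0,1,\dots,n$. The vector $x$ determines row $0$, the diagonal and the edge entries. Take $X_{13},\dots,X_{1,n-1}$ as auxiliary variables. The specified entries then form a chordal pattern, whose maximal cliques are $\{0,1,i,i+1\}$ for $2\le i\le n-1$. A partial matrix with specified diagonal and chordal pattern has a positive semidefinite completion if and only if its fully specified principal submatrices are positive semidefinite [10]. These $4\times4$ conditions give a representation (2) with $m=n-3$.

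(ii) Let $S'=\{3,5,\dots,n\}$, a clique of $\overline{C_n}$, and let $B_2=\{y\in B_1\mid\ell_{S'}(y)=0\}$. We show that $(A_n,B_1)$ and $(B_1,B_2)$ are singular.

The point $y^*$ is extreme in $B_1$, and $\dim B_1\ge1$. So some affine function is nonnegative on $B_1$, zero at $y^*$, and not identically zero on $B_1$. By Theorem 3.5 (i), no affine function that is nonnegative on $A_n$ agrees with it on $B_1$. Hence $(A_n,B_1)$ is singular.

For the second pair, put $k=n-2$. For small $\varepsilon>0$, let
$$\theta^\varepsilon=\Big(\frac\pi2-k\varepsilon,\ \varepsilon,\dots,\varepsilon,\ \frac\pi2\Big)\in\Omega_0 .$$
Up to a common factor, (4) gives $b_1=\sin k\varepsilon$, $b_i=1$ for $i\in S$, and $b_i=\cos\varepsilon$ for $i\in S'$. For $y\in B_2$, inequality (8) becomes $y_1\sin^2k\varepsilon\le\sin^2\varepsilon$. Letting $\varepsilon\to0$ shows that
$$g(y)=1-k^2y_1$$
is nonnegative on $B_2$. (For $n=5$ this is the bound $1/9$ that appears in [3].)

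The point $y^\varepsilon=y(\theta^\varepsilon)$ lies in $B_1$. It is proportional to the vector $w$ with $w_i=N_{ii}/b_i^2$. With the above values of $b_i$,
$$w_1=\frac2{\sin2k\varepsilon},\qquad\sum_{i\in S}w_i=k\cot\varepsilon+\tan k\varepsilon,\qquad\sum_{i\in S'}w_i=k\cot\varepsilon+k\tan\varepsilon .$$
Dividing by the middle quantity gives
$$y^\varepsilon_1=\frac1{k^2}\Big(1+\frac23(k^2-1)\varepsilon^2+O(\varepsilon^4)\Big),\qquad\ell_{S'}(y^\varepsilon)=\frac{\tan k\varepsilon-k\tan\varepsilon}{k\cot\varepsilon+\tan k\varepsilon}=O(\varepsilon^4).\tag{9}$$

The face $B_2$ contains the $n-2$ linearly independent vectors $e^{\{i,i+1\}}$, $2\le i\le n-1$, all with first coordinate zero. By (9) and compactness, it also contains a point with first coordinate $1/k^2$. Hence $\operatorname{aff}B_2=\{y\mid\ell_S(y)=\ell_{S'}(y)=0\}$.

On $B_1$, every affine function agreeing with $g$ on $B_2$ thus has the form $g+\lambda\ell_{S'}$. By (9), its value at $y^\varepsilon$ is
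$$-\tfrac23(k^2-1)\varepsilon^2+O(\varepsilon^4),$$
which is negative for small $\varepsilon>0$. So $(B_1,B_2)$ is singular, and Theorem 4.1 gives $\operatorname{aux}(A_n)\ge2$. ■
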